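# Thresholds and chattering in nonzero-sum Dynkin games under Poisson constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynkin games under Poisson constraints are usually solved by guessing a few stopping thresholds and verifying the guess. We study when equilibria can have this form, for two-player nonzero-sum games on a linear diffusion with independent Poisson signals. The answer is governed by an explicit subset of the state space, the *cyclic region*, where the players' local incentives are those of matching pennies. This region is empty for zero-sum games, wars of attrition and preemption games. If it is empty and the data are analytic and nondegenerate, every Markov equilibrium has locally finitely many thresholds. Under a condition at one boundary, every Markov equilibrium of a generic such game is a pair of hitting times. In the cyclic region both conclusions can fail, and the failure is stable under perturbation. We give a game with affine payoffs on a geometric Brownian motion whose *unique* Markov equilibrium has infinitely many stopping intervals. They accumulate geometrically at the edge of a set on which both players randomise, so Fuller's chattering phenomenon occurs in stopping games. With a common Poisson process and random tie-breaking, no equilibrium chatters in the cyclic region.

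**Key words.** Nonzero-sum Dynkin game, independent Poisson constraint, common Poisson constraint, Markov equilibrium, Fuller phenomenon.

**AMS subject classifications.** 60G40, 91A55, 91A15, 34A36.

## 1. Introduction

In a nonzero-sum Dynkin game two players watch a stochastic process, and either of them can end the game. What each receives depends on when the game ends and on who ends it. The zero-sum version goes back to Dynkin [11]. For diffusions, Bensoussan and Friedman [2] linked Nash equilibria to free boundary problems. A basic aim since then has been to find equilibria made of hitting times, preferably of sets described by a few thresholds. Cattiaux and Lepeltier [4] obtained pure equilibria under a supermartingale assumption. De Angelis et al [6], Attard [1] and Martyr and Moriarty [21] obtained threshold equilibria under conditions on the shape of the payoffs. For a general war of attrition, Décamps et al [7] and Christensen and Schultz [5] proved that a randomised Markov equilibrium exists, and [7] contains an example with no pure one.

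Under a Poisson constraint, introduced by Dupuis and Wang [10], a player can stop only on receiving a signal from a Poisson process. Zero-sum games with a common signal process were studied by Liang and Sun [19], and games with independent signal processes by Liang and Sun [20] and Lempa and Saarinen [18]. Our starting point is the work of Hobson, Liang and Wang [16]. They show, under integrability conditions, that both zero-sum models have saddle points in hitting times, and they characterise when the two solutions agree. For nonzero-sum games, Gapeev [13] constructed threshold equilibria under independent signals for certain linear payoffs of a geometric Brownian motion. Pérez et al [22] treated a game in which only one player is constrained.

We ask what the equilibria of a general nonzero-sum game look like under the independent constraint, when nothing is assumed about their shape. Suppose that player $i$ receives $f_i(X)$ on stopping first and $g_i(X)$ if the opponent stops first. Let $\mathcal L$ be the generator of $X$, $r$ the discount rate and $\lambda$ the signal rate. Then
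$$e_i(x,q)=(\mathcal L-r)f_i(x)+\lambda q\,\big(g_i(x)-f_i(x)\big)\tag{1.1}$$
is the rate at which player $i$ gains from a short delay, when the opponent accepts a signal with probability $q$. The *cyclic region* $\mathcal Z$ is the open set on which
$$e_1(x,0)<0<e_1(x,1),\qquad e_2(x,1)<0<e_2(x,0),\tag{1.2}$$
or the same holds with the players interchanged. In (1.2) player 1 wishes to stop when player 2 does not, while player 2 wishes to stop when player 1 does. This requires $(g_1-f_1)(g_2-f_2)<0$. Hence $\mathcal Z$ is empty in zero-sum games, in wars of attrition ($f_i\le g_i$) and in preemption games ($f_i\ge g_i$).

Our first results justify the use of thresholds away from $\mathcal Z$. For nondegenerate analytic data, Theorem 3.7 lists all possible local forms of a Markov equilibrium, and shows that thresholds can accumulate only from within $\mathcal Z$. We call such an accumulation *chattering*. Theorem 3.9 shows, under a condition at one boundary, that for generic payoffs an equilibrium which does not chatter is pure. In particular, in an open and dense set of wars of attrition with a compact region of play, *all* Markov equilibria are hitting times of finite unions of intervals (Corollary 3.10).

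Inside $\mathcal Z$ the picture is different. Theorem 3.13 gives simple conditions under which every Markov equilibrium randomises on a half-line and chatters at its endpoint. Theorem 4.1 applies this to a debt repayment game with affine payoffs, whose Markov equilibrium is unique. No ansatz with finitely many thresholds, pure or randomised, solves this game. The independence of the signals is essential: under the common constraint with random tie-breaking there is no chattering in $\mathcal Z$ (Proposition 4.3).

Chattering was discovered in deterministic optimal control by Fuller [12]; see Kupka [17] and Zelikin and Borisov [23]. When their coefficients are frozen at a point of $\mathcal Z$, our equilibrium equations reduce to the Pontryagin system of a problem of Fuller's type. We claim no novelty for the self-similarity of that frozen system. To our knowledge it is new that this behaviour is forced on the equilibria of a stopping game, and that it is confined to the cyclic region. Our generic purity theorem is related in spirit to Georgiadis et al [14], who show that asymmetry rules out equilibria with absolutely continuous stopping rates in an unconstrained exit game.

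Section 2 describes the game and reduces the equilibrium conditions to a normal form. Section 3 contains the main theorems. Section 4 gives the example and compares the two constraints. Section 5 shows that Markov equilibria exist, by a standard fixed point argument. Two proofs are deferred to the Appendix.

## 2. Setup

Let $X$ solve $dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$ on an open interval $\mathcal X$, where $b$ and $\sigma>0$ are locally Lipschitz. We assume that $X$ does not reach the endpoints of $\mathcal X$. Write $\mathcal L=\frac12\sigma^2\partial_x^2+b\,\partial_x$, and let $H_z$ be the hitting time of $z$. Throughout, $\{i,j\}=\{1,2\}$ and $r,\lambda>0$. Differential equations are understood almost everywhere, for functions in $W^{2,\infty}_{\rm loc}$.

Each player has a Poisson process of rate $\lambda$, whose event times are that player's signals. Each signal carries a uniform mark for private randomisation. The diffusion, the Poisson processes and the marks are independent. A strategy of player $i$ is a stopping time $\tau_i$, for the filtration generated by $X$, the Poisson processes and the player's own marks, which is either infinite or one of the player's signals. Player $i$ maximises
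$$J_i^x=\mathbb E^x\big[e^{-r\tau_i}f_i(X_{\tau_i})\mathbf 1_{\{\tau_i<\tau_j\}}+e^{-r\tau_j}g_i(X_{\tau_j})\mathbf 1_{\{\tau_j<\tau_i\}}\big].$$
The zero-sum payoffs of [16] correspond to $f_1=-g_2=l$ and $g_1=-f_2=u$. The following assumption is always in force.

**Assumption 2.1.** The functions $f_i$ are $C^2$ and the functions $g_i$ are continuous. With $\Psi=1+\sum_i(|f_i|+|g_i|)$ we have, for every $x$,
$$\bar\Psi(x):=\mathbb E^x\Big[\sup_{t\ge0}e^{-rt}\Psi(X_t)\Big]<\infty,\qquad e^{-rt}\Psi(X_t)\to0\quad\mathbb P^x\text{-a.s.}$$

Call a function *dominated* if it is bounded in absolute value by a multiple of $\bar\Psi$. The function $\bar\Psi$ is locally bounded, since $\bar\Psi(x)\ge\mathbb E^x[e^{-rH_z}]\bar\Psi(z)$. Exhaust $\mathcal X$ by increasing compact intervals, and let $\zeta_n$ be the minimum of $n$ and the exit time from the $n$th interval. The strong Markov property and dominated convergence give
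$$\mathbb E^x\big[e^{-r\zeta_n}\bar\Psi(X_{\zeta_n})\big]\to0.\tag{2.1}$$

A *Markov strategy* is a Borel function $p_i:\mathcal X\to[0,1]$: at a signal time $T$ the player stops with probability $p_i(X_T)$. We identify functions which agree almost everywhere. The strategy is *pure* if $p_i$ is an indicator function, in which case it is a hitting time in the sense of [16]. A pair $p=(p_1,p_2)$ is a *Markov equilibrium* if, for every initial state, neither player gains by switching to any other strategy, Markov or not.

Given $p$, write
$$v_i(x)=J_i^x,\qquad a_i=f_i-v_i,\qquad a=(a_1,a_2),\qquad\rho=r+\lambda(p_1+p_2).$$
Thus $a_i$ is the advantage to player $i$ of accepting a signal. The next lemma is standard, and is proved in the Appendix.

**Lemma 2.2.** *The function $v_i$ is the unique dominated solution of*
$$(\mathcal L-\rho)v_i+\lambda(p_if_i+p_jg_i)=0.\tag{2.2}$$
*The pair $p$ is a Markov equilibrium if and only if*
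$$p_ia_i=a_i^+\quad\text{a.e.},\qquad i=1,2.\tag{2.3}$$

In the notation (1.1), equation (2.2) reads
$$(\mathcal L-\rho)a_i=e_i(x,p_j).\tag{2.4}$$
Where $e_i(x,0)$ and $e_i(x,1)$ have strictly opposite signs, let $\theta_j(x)\in(0,1)$ be the root of $e_i(x,\cdot)$. If $a$ vanishes on an interval of such points, then $p_j=\theta_j$ there.

**Definition 2.3.** Fix a Markov equilibrium. A *threshold* is a boundary point in $\mathcal X$ of $\{a_1=0\}$ or of $\{a_2=0\}$. The equilibrium *chatters* at $x_0\in\mathcal X$ if thresholds accumulate at $x_0$. The point $x_0$ is *singular* if $a(x_0)=a'(x_0)=0$.

The operator in (2.4) is the same for both players, so one change of variables removes its lower order terms from both equations. Fix an equilibrium and a point $x_0$. Let $h\ge1$ solve $\mathcal Lh=\rho h$ with $h(x_0)=1$ and $h'(x_0)=0$. Put
$$s(x)=\exp\Big(-\int_{x_0}^x\frac{2b}{\sigma^2}\Big),\qquad y=\int_{x_0}^x\frac{s}{h^2},\qquad u_i(y)=\frac{a_i(x)}{h(x)}.$$
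Then $du_i/dy=(a_i'h-a_ih')/s$. Differentiating again gives the *normal form at $x_0$*:
$$u_i''=w\,e_i(x,p_j),\qquad p_iu_i=u_i^+,\qquad w=\frac{2h^3}{\sigma^2s^2}.\tag{2.5}$$
The functions $w$ and $dx/dy$ are positive and locally Lipschitz. The form of (2.5) is unchanged by $y\mapsto-y$, so every statement below about the right side of a point also holds on the left side.

## 3. Structure of equilibria under the independent constraint

In this section "equilibrium" means Markov equilibrium. One always exists, by Theorem 5.2.

### 3.1. Inside the cyclic region

On a component of $\mathcal Z$, label the players so that (1.2) holds. By (2.5), $u_1''$ has the sign of $u_2$ where $u_2\ne0$, and $u_2''$ has the sign of $-u_1$ where $u_1\neq0$. Hence the Wronskian $\mathcal W=u_1'u_2-u_2'u_1$ satisfies
$$\mathcal W'=|u_1''u_2|+|u_2''u_1|,\tag{3.1}$$
and this is positive almost everywhere on $\{u\neq0\}$. On each compact subinterval of the component there are constants $c,C>0$ such that
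$$|u''|\le C,\qquad\mathcal W'\ge c|u|.\tag{3.2}$$

**Lemma 3.1.** *Suppose that $(x_0,x_1)\subseteq\mathcal Z$, that $x_0$ is singular, and that $a$ does not vanish identically on any right neighbourhood of $x_0$. Then the zeros of $a_1$ and $a_2$ in $(x_0,x_1)$ are simple, strictly alternate, and accumulate at $x_0$.*

*Proof.* Use the normal form at $x_0$. Since $\mathcal W(0)=0$, (3.1) gives $\mathcal W>0$ on the interval. So $u\neq0$ there, and all zeros of $u_1$ and $u_2$ are simple. Write $u=R(\cos\vartheta,\sin\vartheta)$. Then $\mathcal W=-R^2\vartheta'$, so $\vartheta$ is strictly decreasing and the zeros alternate.

Suppose that they do not accumulate at $0$. Then $u_1$ and $u_2$ have fixed signs near $0$. Integrating (2.5) twice from $0$ shows that $u_1$ has the sign of $u_2$, and that $u_2$ has the sign of $-u_1$. This is impossible. ∎

We also need a lower bound on the growth of the Wronskian.

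**Lemma 3.2.** *Let $u\in W^{2,\infty}([0,T];\mathbb R^2)$ satisfy (3.2), with $\mathcal W>0$ on $(0,T]$. Then $\mathcal W(y)\ge c_0y^3$ on $[0,T]$, where $c_0>0$ depends only on $c$ and $C$.*

*Proof.* Fix $y>0$, and put $m=|u'(y)|>0$ and $\ell=\min\{y,m/(2C)\}$. On $[y-\ell,y]$ the component of $u$ in the direction of $u'(y)$ has derivative at least $m/2$. Therefore
$$\mathcal W(y)\ge c\int_{y-\ell}^y|u|\ge\frac{c\,m\ell^2}{8}.$$
If $\ell=y$, this gives $\mathcal W(y)\ge cCy^3/4$. Otherwise it gives $\mathcal W(y)\ge cm^3/(32C^2)$. For almost every $y$ of the second kind,
$$\mathcal W'\ge c|u|\ge c\,\mathcal W/m\ge c_1\mathcal W^{2/3},$$
where $c_1=c_1(c,C)>0$. Thus, for some $c_2=c_2(c,C)>0$, we have $(\mathcal W^{1/3})'\ge c_2$ almost everywhere on the relatively open set $\{\mathcal W^{1/3}<c_2y\}$. Since $\mathcal W(0)\ge0$, that set is empty. ∎

Lemma 3.2 lets us rescale at $x_0$ and find the rate at which the zeros accumulate. The proof is in the Appendix.

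**Proposition 3.3.** *In Lemma 3.1, suppose also that $x_0\in\mathcal Z$, with the labelling (1.2). Let $\xi_1>\xi_2>\cdots$ be consecutive thresholds decreasing to $x_0$. Then*
$$\frac{\xi_{n+4}-x_0}{\xi_n-x_0}\longrightarrow\varrho\in(0,1),$$
*where $\varrho$ depends only on $\theta_1(x_0)$ and $\theta_2(x_0)$. If both equal $\frac12$, then*
$$\frac{\xi_{n+1}-x_0}{\xi_n-x_0}\longrightarrow\frac{1+\sqrt5}{2}-\sqrt{\frac{1+\sqrt5}{2}}\approx0.346 .$$

### 3.2. Outside the cyclic region

To limit the number of thresholds we must exclude oscillation in the data themselves. We say that the next assumption holds *on* an open interval $J\subseteq\mathcal X$.

**Assumption 3.4.** The functions $b,\sigma,f_i,g_i$ are real analytic on $J$, and none of the four functions $e_i(\cdot,0)$, $e_i(\cdot,1)$ is identically zero on $J$.

**Lemma 3.5.** *Suppose that the four functions $e_i(\cdot,0)$, $e_i(\cdot,1)$ have no zeros on some interval $(x_0,x_0+\delta)$. If one of $a_1,a_2$ has no zeros on such an interval, then neither has zeros on a smaller one. This applies whenever $x_0$ is not singular.*

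*Proof.* If $a_j$ has no zeros, then $p_j$ is constant and equal to $0$ or $1$. By (2.5), $u_i$ is strictly convex or strictly concave, so it has at most two zeros. ∎

The main step is to exclude oscillation at a singular point when the two players' incentives have the same sign pattern. The coefficients may vanish at that point, to arbitrary and different finite orders. The proof uses identities of energy and virial type.

**Proposition 3.6.** *Let $u\in W^{2,\infty}([0,T];\mathbb R^2)$ satisfy $u(0)=u'(0)=0$ and*
$$u_i''=p_j\gamma_i^+-(1-p_j)\gamma_i^-,\qquad p_ju_j=u_j^+,\qquad0\le p_j\le1.$$
*Suppose that each of the four coefficients $\gamma_i^\pm(y)$ is a nonnegative integer power of $y$ times a positive Lipschitz function on $[0,T]$. Then, on some interval $(0,\delta)$, either $u\equiv0$ or one of $u_1,u_2$ has no zeros.*

*Proof.* Suppose not. Then the zeros of each component accumulate at $0$, and $u$ is not identically zero near $0$. Let $n$ be the largest of the four exponents, and label the components so that it belongs to $\gamma_1^+$ or $\gamma_1^-$. Put $\kappa=n+1$. Reduce $T$ so that $u_1(T)=0$, and so that $y\gamma'\le\kappa\gamma$ almost everywhere for each of the four coefficients $\gamma$. Define
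$$\Phi_i=u_i''u_j=\gamma_i^+u_j^++\gamma_i^-u_j^-\ge0,\qquad\Phi=\Phi_1+\Phi_2,$$
$$A(y)=\kappa\int_0^y\frac{\Phi(t)}{t}\,dt,\qquad B(y)=\int_0^yA,\qquad D(y)=\int_0^y\Phi-B(y).$$
These are finite because $\Phi(t)=O(t^2)$. Moreover $B>0$ on $(0,T]$.

*Step 1: $D\le0$ on $[0,T]$.* Since $u_j'=0$ almost everywhere on $\{u_j=0\}$,
$$(\Phi-u_1'u_2')'=\sum_i\big((\gamma_i^+)'u_j^++(\gamma_i^-)'u_j^-\big)\le\frac{\kappa\Phi}{y}.$$
Hence $u_1'u_2'\ge\Phi-A=D'$. Also $(u_i'u_j)'=u_1'u_2'+\Phi_i\ge D'$. Therefore
$$u_1'u_2'\ge D',\qquad u_1'u_2\ge D,\qquad u_2'u_1\ge D.$$
If $D$ were positive somewhere, there would be a point at which $D>0$ and $D'>0$. At that point $u_1,u_2,u_1',u_2'$ would all have the same strict sign. The equations preserve this property as $y$ increases, which contradicts $u_1(T)=0$.

*Step 2: a lower bound for $A$.* We have $\kappa\int_0^y\Phi=\int_0^ytA'(t)\,dt=yB'-B$. Step 1 then gives $yB'\le(\kappa+1)B$, so $B(y)/y^{\kappa+1}$ is nonincreasing. Since $A$ is nondecreasing,
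$$A(y)\ge\frac{B(y)}{y}\ge\frac{B(T)}{T^{\kappa+1}}\,y^{n+1},\qquad0<y\le T.\tag{3.3}$$

*Step 3: an upper bound for $A$.* By Rolle's theorem there are arbitrarily small $y>0$ with $u_1'(y)=0$. For such $y$, the positive and negative parts of $u_1''$ have equal integrals over $[0,y]$. They are bounded by $\gamma_1^+$ and $\gamma_1^-$ respectively, and one of these is $O(t^n)$. Hence $\int_0^y|u_1''|\le Cy^{n+1}$, and so $|u_1(t)|\le Cty^{n+1}$ for $t\le y$. Also $|u_2''|\le C$ and $|u_2(t)|\le Ct^2$. It follows that
$$A(y)=\kappa\int_0^y\frac{|u_1''u_2|+|u_2''u_1|}{t}\,dt\le C'y^{n+2}.$$
For small $y$ this contradicts (3.3). ∎

**Theorem 3.7.** *Suppose that Assumption 3.4 holds on $J$. Fix any equilibrium and any $x_0\in J$. On some interval $(x_0,x_0+\delta)$ exactly one of the following holds.*

1. *Neither $a_1$ nor $a_2$ vanishes, and each $p_i$ is constant and equal to $0$ or $1$.*
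2. *$a\equiv0$, and both players randomise, with $p_i=\theta_i\in(0,1)$.*
3. *The interval lies in $\mathcal Z$ and $x_0$ is singular. The zeros of $a_1$ and $a_2$ are simple, alternate, and accumulate at $x_0$, so each player has infinitely many stopping intervals.*

*The same is true on the left of $x_0$.*

*Proof.* Choose $\delta$ so that the four functions $e_i(\cdot,0)$, $e_i(\cdot,1)$ have no zeros in $(x_0,x_0+\delta]$. If $x_0$ is not singular, Lemma 3.5 gives case 1. If $e_i(\cdot,0)$ and $e_i(\cdot,1)$ have the same sign for some $i$, then $u_i$ is strictly convex or concave, and Lemma 3.5 again gives case 1. If $a$ vanishes on a right neighbourhood of $x_0$, then (2.4) gives case 2.

Suppose that none of these applies. If $e_1(\cdot,1)$ and $e_2(\cdot,1)$ have opposite signs, the interval lies in $\mathcal Z$, and Lemma 3.1 gives case 3.

If both are positive, put $\gamma_i^+=w\,e_i(\cdot,1)$ and $\gamma_i^-=-w\,e_i(\cdot,0)$. These have the form required in Proposition 3.6, by analyticity and because $(x-x_0)/y$ is positive and Lipschitz. That proposition and Lemma 3.5 give case 1. If both are negative, replace $(u_2,p_2)$ by $(-u_2,1-p_2)$ and argue in the same way. ∎

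**Corollary 3.8.** *Suppose that Assumption 3.4 holds on $\mathcal X$ and that $\mathcal Z$ is empty, as it is when $(g_1-f_1)(g_2-f_2)\ge0$. Then every equilibrium has finitely many thresholds in each compact subset of $\mathcal X$.*

### 3.3. From thresholds to hitting times

Corollary 3.8 allows intervals on which both players randomise. We now show that, generically, such an interval cannot occur without chattering.

By never stopping, player $i$ secures at least
$$\underline v_i(x)=\inf_\tau\mathbb E^x\big[e^{-r\tau}g_i(X_\tau)\mathbf 1_{\{\tau<\infty\}}\big],$$
where the infimum is over all stopping times. Say that a set $S$ is *out of the money* if $\sup_S(f_i-\underline v_i)<0$ for $i=1,2$. For example, this holds if $g_i\ge0$ on $\mathcal X$ and $\sup_Sf_i<0$. In every equilibrium $a_1,a_2<0$ on such a set. The property is stable under uniformly small changes of the payoffs.

Let $\psi$ and $\varphi$ be the increasing and decreasing positive fundamental solutions of $\mathcal Lv=rv$. Thus $\mathbb E^x[e^{-rH_z}]=\varphi(x)/\varphi(z)$ for $x\ge z$; see [3, Chapter II].

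**Theorem 3.9.** *Suppose that Assumption 3.4 holds on $J$, where $\sup J\in\mathcal X$, and that $\mathcal X\cap[z,\infty)$ is out of the money for some $z\in J$. Let $\chi$ be a bounded $C^2$ function equal to $\psi$ on $J$. For $\epsilon\in\mathbb R^2$, let $\Gamma_\epsilon$ be the game with payoffs $f_i+\epsilon_i\chi$ and $g_i+\epsilon_i\chi$.*

*Then, for Lebesgue almost every sufficiently small $\epsilon$, each equilibrium of $\Gamma_\epsilon$ either chatters at a point of $J$ or has no singular point in $J$. In the second case it is pure on $J$. If $\mathcal Z\cap J$ is empty, only the second case occurs.*

When $J$ extends to the left endpoint of $\mathcal X$ this is a global statement, since nobody stops to the right of $z$.

*Proof.* On $J$ the functions $e_i$ do not depend on $\epsilon$. The last two assertions follow from Lemma 3.5 and Theorem 3.7. Take $\epsilon$ so small that $\mathcal X\cap[z,\infty)$ is still out of the money. Suppose that $\Gamma_\epsilon$ has an equilibrium with a singular point in $J$ and no chattering in $J$. We show that $\epsilon$ lies in a null set.

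*Step 1.* Let $t_0<z$ be the largest singular point. Case 1 of Theorem 3.7 holds on the right of $t_0$, and on both sides of each point of $(t_0,z]$. So the restriction of $a$ to $[t_0,z]$ is a *branch*. By this we mean a solution of (2.4) on $[t_0,z]$, with $p_i=\mathbf 1_{\{a_i>0\}}$, such that $t_0$ is its only singular point and $a_1a_2$ has finitely many zeros $t_0<t_1<\dots<t_n<z$. This definition does not involve $\epsilon$.

The branch determines $\epsilon$. Indeed, nobody stops beyond $z$, so the value of player $i$ there is a multiple $C_i\varphi$ of $\varphi$. Thus $a_i-f_i=\epsilon_i\psi-C_i\varphi$ just to the right of $z$, and
$$\epsilon_i=\frac{(a_i-f_i)'\varphi-(a_i-f_i)\varphi'}{\psi'\varphi-\psi\varphi'}(z).\tag{3.4}$$

*Step 2.* A branch is determined by $t_0$ and the signs of $a_1,a_2$ just after $t_0$. To see this, note that two such branches initially solve the same linear equation. So they agree on a maximal interval $[t_0,t]$ with $t>t_0$.

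Suppose that $t<z$. As $t$ is not singular, $(a_j,a_j')(t)\neq0$ for some $j$. Then $p_j$ is the same constant for both branches just after $t$. Both functions $a_i$ solve the Lipschitz equation
$$\mathcal La_i=(r+\lambda p_j)a_i+\lambda a_i^++e_i(x,p_j),$$
so they agree beyond $t$. Hence so do the $p_i$, and then the $a_j$. This contradicts the maximality of $t$.

*Step 3.* We use the structure $\mathbb R_{\rm an}$, whose definable sets are those given by first-order formulas in polynomials and analytic functions restricted to compact cubes. It is o-minimal [8]. Consequently definable injections preserve dimension, definable maps do not increase it, and a definable subset of $\mathbb R^2$ of dimension at most one is Lebesgue null; see [9, Chapters 3 and 4].

Fix $n$, an interval $[z_0,z]\subset J$, and the value of $p\in\{0,1\}^2$ on each of the $n+1$ pieces. Given $\mathbf t=(t_0,\dots,t_n)$, solve the corresponding $n+1$ linear equations on $J$ in turn. Start from zero Cauchy data at $t_0$, and match Cauchy data at $t_1,\dots,t_n$. Each solution is analytic in $(x,\mathbf t)\in J^{n+2}$.

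Let $\mathcal T$ be the set of $\mathbf t\in[z_0,z]^{n+1}$ for which these pieces form a branch with exactly these zeros and these values of $p$. Then $\mathcal T$ is definable. By Step 2 the map $\mathbf t\mapsto t_0$ is injective on $\mathcal T$, so $\dim\mathcal T\le1$. The image of $\mathcal T$ under the analytic map (3.4) is therefore null. Countably many such sets $\mathcal T$ account for all branches. ∎

**Corollary 3.10.** *Let $b$ and $\sigma$ be analytic, and fix $I=[z_0,z]\subset\mathcal X$. Let $\mathcal G\subset C_b^3(\mathcal X)^4$ be the open set of payoffs for which $(g_1-f_1)(g_2-f_2)>0$ on $I$ and $\mathcal X\setminus(z_0,z)$ is out of the money. For an open and dense subset of $\mathcal G$, equilibria exist, and every equilibrium is a pair of hitting times of finite unions of intervals.*

*Proof.* Let $\mathcal G_0\subseteq\mathcal G$ consist of the payoffs for which the four functions $e_i(\cdot,0)$, $e_i(\cdot,1)$ have only simple zeros in $I$, and no equilibrium has a singular point. On $\mathcal G_0$ the conclusion follows from Lemma 3.5 and Theorem 5.2.

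We show that $\mathcal G_0$ is open. Having only simple zeros in $I$ is an open condition. Suppose that a convergent sequence of games in $\mathcal G$ has equilibria with singular points, which necessarily lie in $I$. Along a subsequence the singular points converge and the equilibria converge weakly\*. By Lemma 5.1 and (2.3), the limit is an equilibrium with a singular point.

For density, approximate given payoffs in $C_b^3$ by payoffs which are polynomial on a relatively compact open interval $J\supset I$, with $(g_1-f_1)(g_2-f_2)>0$ on $J$. Adding a constant to both $f_i$ and $g_i$ shifts $e_i$ by a constant. So, by Sard's theorem, we may assume that all zeros of the four functions in $J$ are simple. Now apply Theorem 3.9, with $\chi$ smooth and compactly supported. ∎

**Remark 3.11.** We do not decide whether at least one pure equilibrium exists for the exceptional payoffs in these two results.

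### 3.4. Necessity of chattering

We now show that case 3 of Theorem 3.7 can be unavoidable. This subsection does not use analyticity.

**Lemma 3.12.** *Let $M\ge1$, and let $\bar e_1,\bar e_2$ be affine functions on $[0,1]$ with the signs in (1.2). There are $\delta,L>0$, depending only on $M,\bar e_1,\bar e_2,r,\lambda$, with the following property. If an equilibrium satisfies*
$$|b|,\ \sigma,\ 1/\sigma,\ |a|\le M,\qquad|e_i(x,q)-\bar e_i(q)|\le\delta\quad(i=1,2,\ 0\le q\le1)$$
*on $[x_0-L,x_0+L]\subset\mathcal X$, then $x_0$ is singular.*

*Proof.* All constants depend only on the listed data. Take $L>1$, and take $\delta$ less than half of each of the numbers $|\bar e_i(0)|$, $|\bar e_i(1)|$.

*Step 1: $a$ is small near $x_0$.* Put
$$N=\bar e_1(1)a_2^+-\bar e_1(0)a_2^--\bar e_2(1)a_1^++\bar e_2(0)a_1^-=\bar e_1(p_2)a_2-\bar e_2(p_1)a_1.$$
The four coefficients in the first expression are positive, so $N$ is comparable to $|a|$. Apply the Itô–Tanaka formula to $N(X_t)$. The local time terms are nondecreasing, and $\mathcal La_i=0$ almost everywhere on $\{a_i=0\}$. By (2.4), the remaining drift is
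$$\bar e_1(p_2)\mathcal La_2-\bar e_2(p_1)\mathcal La_1=\rho N+\bar e_1(p_2)e_2(x,p_1)-\bar e_2(p_1)e_1(x,p_2)\ge rN-C\delta.$$
Let $H$ be the exit time from $(x_0-L,x_0+L)$. Then $N(x)\le C\,\mathbb E^x[e^{-rH}]+C\delta/r$.

Choose $k>0$ with $\frac12M^2k^2+Mk\le r$. Then $\mathcal L-r$ applied to $\cosh(k(x-x_0))$ is nonpositive, so
$$\mathbb E^x[e^{-rH}]\le\frac{\cosh(k(x-x_0))}{\cosh(kL)}.$$
Given $\eta\in(0,1)$, we can therefore choose $\delta$ and $L$ so that $|a|\le\eta$ on $[x_0-1,x_0+1]$.

*Step 2: a small solution is singular.* Use the normal form at $x_0$. On $[x_0-1,x_0+1]$ the functions $h,s,w$ lie between positive constants. Hence on an interval $[-T,T]$, with $T>0$ independent of $\eta$, we have (3.2) and $|u|\le\eta$. It follows that $|u'|\le C$ and $|\mathcal W|\le C\eta$ there.

Suppose that $x_0$ is not singular. Replacing $u(y)$ by $u(-y)$ if necessary, assume that $\mathcal W(0)\ge0$. As $u\neq0$ on a punctured neighbourhood of $0$, we have $\mathcal W>0$ on $(0,T]$. Lemma 3.2 gives $c_0T^3\le\mathcal W(T)\le C\eta$. This is false for small $\eta$. ∎

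**Theorem 3.13.** *Let $\mathcal X=\mathbb R$, and suppose that the following hold for some $\bar x\in\mathbb R$.*

1. *As $x\to-\infty$, the functions $b,\sigma,1/\sigma,\bar\Psi$ stay bounded, and the four functions $e_i(\cdot,0)$, $e_i(\cdot,1)$ have finite nonzero limits.*
2. *$(-\infty,\bar x)\subseteq\mathcal Z$.*
3. *For one player $i$, both $e_i(x,0)$ and $e_i(x,1)$ are positive for all $x>\bar x$.*

*Then for every equilibrium there is a point $x^*\in(-\infty,\bar x)$ with the following properties. On $(-\infty,x^*)$ both players randomise, with $p_k=\theta_k$ and $v_k=f_k$ for $k=1,2$. On $(x^*,\bar x)$ both strategies are pure, and each player has infinitely many stopping intervals. The thresholds of the two players alternate, and decrease to $x^*$ at the rate given in Proposition 3.3.*

*Proof.* We have $|a_k|\le2\bar\Psi$. By conditions 1 and 2, Lemma 3.12 applies at every sufficiently negative point. Hence
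$$x^*:=\sup\{x:\ a=0\text{ on }(-\infty,x]\}>-\infty.$$

Suppose that $x^*\ge\bar x$, so that $\bar x$ is singular. By condition 3 and the normal form at $\bar x$, the function $u_i$ is strictly convex to the right of $0$. Thus $a_i>0$ on $(\bar x,\infty)$, and (2.4) gives $(\mathcal L-r)a_i>0$ there. For $x>\bar x$, Itô's formula and (2.1) now yield
$$a_i(x)\le\mathbb E^x\big[e^{-r\zeta_n}a_i(X_{\zeta_n})\mathbf 1_{\{\zeta_n<H_{\bar x}\}}\big]\to0,$$
a contradiction. So $x^*<\bar x$, and Lemma 3.1 and Proposition 3.3 apply at $x^*$. ∎

**Remark 3.14.** When the noise is small, one cyclic point is enough to exclude hitting time equilibria. Let $dX=\sigma\,dW$, with fixed payoffs in $C_b^2(\mathbb R)$. Suppose that the functions $\bar e_i(q)=-rf_i(x_0)+\lambda q(g_i-f_i)(x_0)$ have the signs in (1.2). Apply Lemma 3.12 in the coordinate $x/\sigma$. For all small $\sigma$, every equilibrium then randomises on a fixed neighbourhood of $x_0$.

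## 4. An example and a comparison

### 4.1. The independent constraint: a unique equilibrium which chatters

A debtor (player 2) owes an amount $K$ to a creditor (player 1). The debtor can end the game by repaying. The creditor can end it by enforcing the claim at a cost $F+X_t$, in which case the debtor also bears a surcharge $S$. Thus
$$f_1(x)=K-F-x,\qquad g_1=K,\qquad f_2=-K,\qquad g_2=-K-S,$$
where $0<F<K$ and $S>0$. Let $X$ be a geometric Brownian motion with drift $\mu<r$ and any positive volatility. Then Assumption 2.1 holds, with $\bar\Psi(x)\le C(1+x)$. We assume that signals are frequent enough:
$$\lambda F>r(K-F),\qquad\lambda S>rK.\tag{4.1}$$
Put $\bar x=r(K-F)/(r-\mu)$.

**Theorem 4.1.** *Under (4.1) the game has exactly one Markov equilibrium. There is a point $x^*\in(0,\bar x)$ such that*
$$p_1(x)=\frac{rK}{\lambda S},\qquad p_2(x)=\frac{(r-\mu)(\bar x-x)}{\lambda(F+x)},\qquad0<x<x^*.$$
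*On $(x^*,\bar x)$ each player stops on an infinite union of disjoint intervals. The endpoints of the two players' intervals alternate and decrease geometrically to $x^*$.*

*Proof.* We have
$$e_1(x,q)=(r-\mu)(x-\bar x)+\lambda q(F+x),\qquad e_2(x,q)=rK-\lambda qS.$$
By (4.1), $\mathcal Z=(0,\bar x)$, and Theorem 3.13 applies in the coordinate $\log x$. So every equilibrium has the stated form, and one exists by Theorem 5.2. It remains to prove uniqueness.

Let $p$ and $\tilde p$ be equilibria, and put $\Delta=a-\tilde a=\tilde v-v$. Let $s$ be a scale density of $X$, and define $\mathcal V=(\Delta_1'\Delta_2-\Delta_2'\Delta_1)/s$.

*Step 1: $\mathcal V$ vanishes near both ends.* Near $0$ we have $a=\tilde a=0$. In any equilibrium $v_1\ge0$, so the creditor does not stop on $(K,\infty)$. By never stopping, the debtor therefore secures $-(K+S)\mathbb E^x[e^{-rH_K}]$, which exceeds $-K$ for large $x$. So nobody stops for large $x$. There $\Delta_1$ and $\Delta_2$ are both multiples of $\varphi$, and $\mathcal V=0$.

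*Step 2: $\mathcal V$ is nondecreasing.* By (2.3) and (2.4),
$$(\mathcal L-r)a_i=(\mathcal L-r)f_i+\lambda a_i^++\lambda p_j(g_i-v_i).$$
By convexity, $\tilde p_i\Delta_i\le a_i^+-\tilde a_i^+\le p_i\Delta_i$. Hence there are measurable functions $\beta_i$, with values in $[0,1]$, such that
$$a_i^+-\tilde a_i^+=\bar p_i\Delta_i,\qquad\bar p_i=\beta_ip_i+(1-\beta_i)\tilde p_i.$$
Put $m_i=g_i-(1-\beta_j)v_i-\beta_j\tilde v_i$. Expanding both sides shows that
$$p_j(g_i-v_i)-\tilde p_j(g_i-\tilde v_i)=\bar p_j\Delta_i+(p_j-\tilde p_j)m_i.$$
Thus the same operator again acts on both components:
$$(\mathcal L-r-\lambda\bar p_1-\lambda\bar p_2)\Delta_i=\lambda m_i(p_j-\tilde p_j).\tag{4.2}$$
Because of discounting, $v_1,\tilde v_1<K$ and $v_2,\tilde v_2>-K-S$. So $m_1>0>m_2$, and
$$\mathcal V'=\frac{2\lambda}{\sigma(x)^2s(x)}\Big(m_1(p_2-\tilde p_2)\Delta_2+|m_2|(p_1-\tilde p_1)\Delta_1\Big).$$
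Both terms are nonnegative by (2.3). With Step 1 this gives $(p_i-\tilde p_i)\Delta_i=0$ almost everywhere.

*Step 3.* The first two derivatives of a $W^{2,\infty}_{\rm loc}$ function vanish almost everywhere on its zero set. We use this at almost every point of $E=\{p_i\ne\tilde p_i\}$.

At such a point $\Delta_i=0$, so (4.2) gives $p_j=\tilde p_j$. Also $a_i=\tilde a_i=0$ by (2.3), so $e_i(x,p_j)=0$ by (2.4). The functions $e_i(\cdot,0)$ and $e_i(\cdot,1)$ are nonzero almost everywhere, so $p_j=\tilde p_j\in(0,1)$. Hence $a_j=\tilde a_j=0$ and $\Delta_j=0$. Now (4.2), with the indices interchanged, gives $p_i=\tilde p_i$. Therefore $E$ is null. ∎

**Remark 4.2.** In this example $e_1(\cdot,0)$ has one zero, which is simple, and the other three functions have none. The hypotheses of Theorem 3.13 therefore survive every sufficiently small $C^3$ perturbation of the payoffs supported in a fixed compact set. No such perturbation removes the chattering.

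### 4.2. The common constraint: no chattering in the cyclic region

Return to general payoffs, and let the players share one Poisson process of rate $\lambda$. They decide simultaneously at each signal, using independent marks. If both stop, player $i$ is treated as the first to stop with probability $\pi_i\in(0,1)$, where $\pi_1+\pi_2=1$.

Under Markov strategies, player $i$ ends the game at a given signal with probability
$$\hat p_i=p_i(1-p_j)+\pi_ip_ip_j.$$
So the values solve (2.2) with $\hat p$ in place of $p$. With $a_i=f_i-v_i$ as before, the advantage to player $i$ of accepting a signal is now
$$G_i=(1-p_j)a_i-\pi_ip_j(g_i-f_i).$$
The proof of Lemma 2.2 shows that $p$ is a Markov equilibrium if and only if $p_iG_i=G_i^+$ almost everywhere. In that case
$$(\mathcal L-r)a_i=e_i(x,p_j)+\lambda p_ja_i+\lambda G_i^+.\tag{4.3}$$

**Proposition 4.3.** *In every Markov equilibrium under the common constraint, all zeros of $a_1$ and $a_2$ in $\mathcal Z$ are isolated.*

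*Proof.* Work near $x_0\in\mathcal Z$ with the labelling (1.2), so that $g_1-f_1>0>g_2-f_2$. We use the following observation. If $\mathcal La_i=k+O(|a_i|)$ on one side of $x_0$, where $k$ is continuous and $k(x_0)\ne0$, then zeros of $a_i$ do not accumulate at $x_0$ from that side. Otherwise we would have $a_i(x_0)=a_i'(x_0)=0$, and $a_i''$ would have a fixed strict sign nearby, which rules out nearby zeros.

If $G_2>0$, then $p_2=1$, so $G_1<0$ and $p_1=0$. If $G_2\le0$, then $\pi_2p_1(f_2-g_2)\le a_2^-$. In both cases $p_1\le Ca_2^-$. By (4.3), $\mathcal La_2=e_2(x,0)+O(|a_2|)$. So $a_2$ has a fixed strict sign on each side of $x_0$.

On a side where $a_2>0$ we have $p=(0,1)$, and $\mathcal La_1=e_1(x,1)+O(|a_1|)$.

Consider a side where $a_2<0$. If $G_1<0$, then $p_1=0$, so $G_2<0$ and $p_2=0$. If $G_1\ge0$, then $\pi_1p_2(g_1-f_1)\le a_1^+$. Thus $p_2\le Ca_1^+$, and $\mathcal La_1=e_1(x,0)+O(|a_1|)$.

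In either case the observation applies to $a_1$. ∎

**Corollary 4.4.** *The debt repayment game has a Markov equilibrium under the common constraint. No such equilibrium chatters in $(0,\bar x)$. At all but isolated points of $(0,x^*)$, each player's value differs from that player's value under the independent constraint.*

*Proof.* Combine Theorem 5.2, Proposition 4.3, and the identity $v_i=f_i$ on $(0,x^*)$ under the independent constraint. ∎

## 5. Existence of equilibria for perpetual games

This section does not depend on the results of Sections 3 and 4. Its method is the weak\* fixed point argument familiar from stochastic games with additive rewards and transitions; see Himmelberg et al [15]. Let $\mathcal K$ be the set of pairs of Markov strategies, with the weak\* topology of $L^\infty(\mathcal X)^2$. It is convex, compact and metrisable.

**Lemma 5.1.** *If $p^n\to p$ in $\mathcal K$, and the payoffs $f_i^n,g_i^n$ converge uniformly to $f_i,g_i$, then the corresponding values $v_i^n$ converge to $v_i$ in $C^1_{\rm loc}$.*

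*Proof.* The $v_i^n$ are bounded by a common multiple of $\bar\Psi$. By (2.2), the mean value theorem and Gronwall's inequality, they are bounded in $W^{2,\infty}_{\rm loc}$. Every subsequential limit is a dominated solution of the limiting equation, and so equals $v_i$ by Lemma 2.2. ∎

**Theorem 5.2.** *A Markov equilibrium exists under the independent constraint. If $g_1>f_1$ and $g_2<f_2$ everywhere, one also exists under the common constraint of Section 4.2.*

*Proof.* Let $Q$ be a correspondence from $\mathcal X\times\mathbb R^2$ to $[0,1]^2$ with closed graph and nonempty convex values. For $p\in\mathcal K$, let $a^p$ be the function defined by (2.2), and put
$$\mathcal B(p)=\{q\in\mathcal K:\ q(x)\in Q(x,a^p(x))\text{ a.e.}\}.$$
This set is convex, and it is nonempty by measurable selection. By Lemma 5.1 and Mazur's lemma, $\mathcal B$ has a closed graph. The Kakutani–Fan–Glicksberg theorem gives a fixed point.

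For the independent constraint, take $Q(x,a)=\{q:q_ia_i=a_i^+,\ i=1,2\}$ and apply Lemma 2.2.

For the common constraint, let $Q(x,a)$ be the set of vectors $\hat p$ arising from solutions $p\in[0,1]^2$ of $p_iG_i=G_i^+$. Its graph is closed. The solutions are as follows.

- If $a_2\ge0$, then $p_1=0$ and $p_2$ ranges over a nonempty interval, possibly a single point.
- If $a_2<0$ and $a_1\le0$, then $p_2=0$ and $p_1$ ranges over such an interval.
- If $a_2<0<a_1$, the only solution is the one with $G_1=G_2=0$.

In the first two cases $\hat p=p$. So $Q$ has nonempty convex values. A fixed point $\hat p$ determines a measurable pair $p$, which is an equilibrium. ∎

## Appendix A. Proofs

*Proof of Lemma 2.2.* Given $X$, the two stopping times are independent, with hazard rates $\lambda p_i(X_t)$. Hence $|v_i|\le\bar\Psi$ and
$$v_i(x)=\mathbb E^x\int_0^\infty e^{-\int_0^t\rho(X_{t'})\,dt'}\lambda(p_if_i+p_jg_i)(X_t)\,dt.$$
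On a compact interval, solve (2.2) with the boundary values of $v_i$. By Itô's formula and the strong Markov property this solution equals $v_i$. Uniqueness among dominated solutions follows from Itô's formula and (2.1).

Let player $j$ use $p_j$, and let player $i$ use an arbitrary strategy $\tau_i$. Before the game ends, $\tau_i$ has intensity $\lambda\alpha_t$ for a predictable process $\alpha_t\in[0,1]$. Put $\tau=\tau_i\wedge\tau_j$, and let $R_i$ be the realised discounted payoff. Itô's formula and (2.2) give
$$\mathbb E^x\big[R_i\mathbf 1_{\{\tau\le\zeta_n\}}+e^{-r\zeta_n}v_i(X_{\zeta_n})\mathbf 1_{\{\tau>\zeta_n\}}\big]-v_i(x)=\mathbb E^x\int_0^{\tau\wedge\zeta_n}\lambda e^{-rt}\big(\alpha_t-p_i(X_t)\big)a_i(X_t)\,dt.$$
By Assumption 2.1 and (2.1), the left side converges to the gain from the deviation.

Under (2.3) the integrand is nonpositive, so no deviation is profitable. If (2.3) fails on a set of positive measure, take $\alpha_t=\mathbf 1_{\{a_i(X_t)>0\}}$. The integrand is then nonnegative. With positive probability $X$ spends positive time in that set before the first signal, so the gain is strictly positive.

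Under the common constraint the same identity holds with $G_i$ in place of $a_i$. ∎

*Proof of Proposition 3.3.* Write $\theta_i=\theta_i(x_0)$. Multiply $u_1$ and $u_2$ by positive constants so that (2.5), frozen at $x_0$, becomes
$$U_1''=P_2-\theta_2,\qquad U_2''=\theta_1-P_1,\qquad P_iU_i=U_i^+,\qquad0\le P_i\le1.\tag{A.1}$$
Call a solution on $[0,1]$ a *profile* if $U(0)=U'(0)=0$, its Wronskian is positive on $(0,1]$, and $U_1(1)=0<U_1'(1)$. By the proof of Lemma 3.1, the zeros of its components in $(0,1]$ are simple, alternate and accumulate at $0$.

*Step 1: there is at most one profile.* Let $U$ and $\tilde U$ be profiles, labelled so that $k=U_1'(1)/\tilde U_1'(1)\le1$. Put
$$\hat U(y)=k^2\,\tilde U\Big(\frac{y-1+k}{k}\Big)\ \text{ on }[1-k,1],\qquad\hat U=0\ \text{ on }[0,1-k].$$
This solves (A.1), with $\hat P=\theta$ on $[0,1-k]$. The difference $\Delta=U-\hat U$ satisfies $\Delta(0)=0$ and $\Delta_1(1)=\Delta_1'(1)=0$, so its Wronskian vanishes at both ends. The derivative of that Wronskian is $\sum_i(P_i-\hat P_i)\Delta_i$. Both terms are nonnegative, so both vanish almost everywhere.

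On $(0,1-k)$ their sum is $\sum_i(P_i-\theta_i)U_i>0$. Hence $k=1$. Then $U_i$ and $\hat U_i$ have countably many zeros and cannot have opposite signs. Thus $P=\hat P$ almost everywhere, and $U=\tilde U$.

*Step 2: rescaling.* Let $t_n\downarrow0$ be the consecutive zeros of $u_1$ at which $u_1'>0$. They correspond to every fourth threshold. The functions $u(t_ny)/t_n^2$ are bounded in $W^{2,\infty}[0,1]$. Each subsequential $C^1$ limit solves (A.1), with $P$ a weak\* limit of the rescaled strategies. By Lemma 3.2 its Wronskian is positive on $(0,1]$, so it is a profile. By Step 1 the whole sequence converges to the unique profile $U$.

Simple zeros are stable under $C^1$ convergence. Therefore $t_{n+1}/t_n\to\varrho$, where $\varrho$ is the largest zero of $U_1$ in $(0,1)$ with $U_1'>0$. The three thresholds between $t_{n+1}$ and $t_n$, divided by $t_n$, also have positive limits. Since $y/(x-x_0)\to1$, the first assertion follows.

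*Step 3: the symmetric case.* Let $\theta_1=\theta_2=\frac12$. Positivity of the Wronskian gives $U_2(1)>0$. Let $\nu<1$ be the largest zero of $U_2$. Then $\nu^{-2}\big(U_2(\nu y),-U_1(\nu y)\big)$ is a profile, so it equals $U$. It follows that the zeros of $U_1U_2$ in $(0,1]$ are the powers of $\nu$, with the odd powers belonging to $U_2$. Now $U_1(1)=0$ gives
$$0=\int_0^1(1-t)\operatorname{sgn}U_2(t)\,dt=\frac12-\frac{2\nu}{1+\nu^2}+\frac{\nu^2}{1+\nu^4}.$$
With $\omega=\nu+\nu^{-1}>2$ this reads $(\omega-2)(\omega^2-2\omega-4)=0$. So $\omega=1+\sqrt5$, and $\nu$ has the stated value. ∎
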